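# The Optimal Entropy-Rate Bound on the Likelihood of Score-Based Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best lower bound on the negative log-likelihood (NLL) of a diffusion model in terms of the data entropy, the prior entropy and the entropy rate of the score network. Kodama and Hinczewski proposed a bound equal to the data entropy plus half of an entropy deficit. That inequality fails already for Gaussian data and linear networks. We prove a nonlinear replacement for the reverse SDE with an arbitrary network, and show that it is optimal in every dimension. For weak networks, the excess NLL it certifies is up to twice the proposed value. The entropy rate is averaged over the sampler trajectories that end on the data, and we show that five other natural choices of sampler and average admit no comparable bound. We also give bounds that need only forward-noised data: one for all networks, and one that holds below a sharp Lipschitz threshold.

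## 1 Introduction

A score-based diffusion model turns noise into data by means of a learned drift [1, 2]. Stochastic thermodynamics has been used to measure the information stored in this drift [3], to trade speed against accuracy [4], and to interpret the training objective [5].

For the likelihood, most known inequalities bound the NLL from above [6, 7]. Lower bounds are harder, since no strictly increasing function of the score error that vanishes at zero bounds the excess NLL from below when $d\ge2$ [8]. Two special cases are understood. A drift that produces its target *exactly* must spend an energy at least equal to a relative entropy [9, 10]. And if the network is the *exact score of another distribution*, the excess NLL equals the score error up to a prior term [6, 5], so the triangle inequality applies. A trained network generally falls in neither case.

For general networks, Kodama and Hinczewski [11] proposed
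$$
\mathrm{NLL}-S_0\ \ge\ \frac{\Delta}{2},\qquad \Delta:=S_1-S_0-\int_0^1\dot S_\theta(t)\,dt. \tag{1}
$$
Here $S_0$ and $S_1$ are the entropies of the data and the prior, and $\dot S_\theta$ is the system entropy rate computed from the network. Their derivation averages the likelihood formula of the probability flow ODE over the noised data, whereas the formula calls for the trajectories of the learned ODE. These laws differ for an imperfect network; exact identities for the ODE are given in [12, 13]. Section 4 shows that (1) is false.

We find the inequality that replaces it. For a driftless process, put $H=S_1-S_0$ and $A=\int_0^1\dot S_\theta\,dt$, with the rate averaged over the reverse-SDE trajectories that end on the data. Whenever $\Delta>0$, the reverse SDE satisfies
$$
\mathrm{NLL}-S_0\ \ge\ \Phi_d(H,A)\ \ge\ \frac{\Delta^2}{d+(\sqrt H+\sqrt A)^2},
$$
where $\Phi_d$ is an explicit function that cannot be improved. The network need not be accurate, continuous or a gradient. Both the sampler and the average differ from those in [11], and we prove that a change is unavoidable.

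## 2 Background

### 2.1 Score-Based Diffusion Models

The forward process in $\mathbb R^d$ is
$$
dx_t=f(x_t,t)\,dt+g(t)\,dw_t,\qquad x_0\sim p_0,\quad t\in[0,1],
$$
with marginals $p_t$ and $D=g^2/2$. We assume the following throughout.

- The schedule $g$ is smooth and positive. The drift $f$ is smooth, with bounded spatial derivatives of every positive order.
- The data satisfy $\int p_0|\log p_0|<\infty$ and have entropy $S_0$.
- The prior $\pi=\mathcal N(0,\sigma_1^2I)$ has entropy $S_1$. We call it *matched* if $p_1=\pi$, but do not require this.
- The network $s_\theta$ is measurable, with $|s_\theta(x,t)|\le C(1+|x|)$ for some $C$.

The reverse SDE runs in the time $\tau=1-t$:
$$
dy_\tau=\big[-f+g^2s_\theta\big](y_\tau,1-\tau)\,d\tau+g(1-\tau)\,dw_\tau,\qquad y_0\sim\pi. \tag{2}
$$
We index its paths by forward time, $x_t=y_{1-t}$. Its output density is $p_\theta$, and
$$
K:=\mathrm{NLL}-S_0=\mathrm{KL}(p_0\|p_\theta).
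$$
The probability flow ODE is $\dot x=f-Ds_\theta$ with $x_1\sim\pi$. We use it only for smooth Lipschitz networks. Unless the ODE is named, NLL refers to (2).

### 2.2 Stochastic Thermodynamics

Following [14, 11], the system entropy rate of the network is
$$
\dot S_\theta(t)=\mathbb E\big[\nabla\!\cdot f+D|s_\theta|^2\big].
$$
Its time integral is the mean of $\Lambda+\Sigma$, where
$$
\Lambda=\int_0^1\nabla\!\cdot f(x_t,t)\,dt,\qquad \Sigma=\int_0^1D(t)\,|s_\theta(x_t,t)|^2\,dt .
$$
There are three natural path ensembles for this mean:

- $F$, the forward process started from the data, which is the choice in [11];
- $Q$, the sampler started from the prior;
- $P$, the sampler conditioned on its output $x_0$, with $x_0$ drawn from the data, so that $dP/dQ=(p_0/p_\theta)(x_0)$.

For the SDE with the exact score and a matched prior, the three coincide. For the ODE, $P$ consists of the learned trajectories through the data, which is the ensemble that the likelihood formula requires. We write
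$$
H=S_1-S_0-\mathbb E_P\Lambda,\qquad A=\mathbb E_P\Sigma,\qquad A_F=\mathbb E_F\Sigma .
$$
With the rate averaged over $P$, the deficit in (1) is $\Delta=H-A$. For a linear drift $f=b(t)x$, which covers the variance exploding and variance preserving processes, $\Lambda$ is a constant.

## 3 Main Results

### 3.1 Lower Bound on Negative Log-Likelihood

Define
$$
\psi(\delta)=\delta-\frac d2\big(1-e^{-2\delta/d}\big),\qquad
\Phi_d(H,A)=\min_{\delta\ge0}\Big\{\psi(\delta)+\big(\sqrt{(H-\delta)_+}-\sqrt A\big)_+^2\Big\}.
$$
The function $\Phi_d$ is nonincreasing in $A$, and it is positive exactly when $A<H$.

**Theorem 1.** *Every model satisfies*
$$
\boxed{\ \mathrm{NLL}\ \ge\ S_0+\Phi_d(H,A).\ } \tag{3}
$$
*If $\Delta=H-A>0$, then*
$$
\frac{\Delta^2}{d+(\sqrt H+\sqrt A)^2}\ \le\ \Phi_d(H,A)\ \le\ (\sqrt H-\sqrt A)^2. \tag{4}
$$

The left side of (4) exceeds the value $\Delta/2$ in (1) whenever $(\sqrt H+\sqrt A)(\sqrt H-3\sqrt A)>d$. The ratio tends to $2$ as $A/H\to0$ and $d/H\to0$.

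The proof is in Appendices A and B. It rests on the fact that conditioning the sampler on the data costs exactly $K$ nats on path space. One part of this cost selects initial noise whose entropy is lower by $\delta$, at a price of at least $\psi(\delta)$. The rest acts as an extra drift, which together with the network must remove the remaining entropy $H-\delta$.

Sampling from $P$ requires diffusion bridges. The next theorem uses only forward-noised data. Let
$$
J_r=\mathbb E_{x_0\sim p_0}\log\mathbb E_F\big[e^{\Lambda+r\Sigma}\,\big|\,x_0\big].
$$

**Theorem 2.**

*(a) For every model and every $r>1$,*
$$
\boxed{\ \mathrm{NLL}-S_0\ \ge\ \Big(1-\frac1r\Big)(S_1-S_0-J_r)-\frac{d}{2r}(r-1-\log r).\ } \tag{5}
$$

*(b) Let $f=b(t)x$, and let $v(t)I$ be the covariance of $x_t$ given $x_0$ under $F$. Suppose that $s_\theta(\cdot,t)$ is $\kappa/v(t)$-Lipschitz for all $t>0$, with $\kappa<1/2$. Then, with $\gamma=1-4\kappa^2$,*
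$$
\mathrm{NLL}-S_0\ge\gamma\,\Phi_d(H,A_F/\gamma).
$$

*(c) Let $f=b(t)x$. Suppose that $s_\theta=\nabla\log q_t$ is smooth and Lipschitz, where $q_t$ are the forward marginals of some density $q_0$, and that $|\log(\pi/q_1)|\le\zeta$. Then both the SDE and the ODE satisfy*
$$
\mathrm{NLL}-S_0\ge\Phi_d(H,e^{2\zeta}A_F)-2\zeta .
$$

The case $r=2$ of (5) has the same shape as (1):
$$
\mathrm{NLL}\ge\frac{S_0+S_1}{2}-\frac{J_2}{2}-\frac d4(1-\log2).
$$
Exponential moments of the drift energy are a familiar tool in Girsanov estimates. They can be infinite, in which case (5) gives no information.

### 3.2 Tightness

**Theorem 3.** *Fix $d\ge1$, numbers $0\le A_*\le H_*$, a number $\delta\in[0,H_*-A_*]$, and $r>1$. There is a sequence of driftless models on $\mathbb R^d$, with smooth Lipschitz gradient networks, along which $H\to H_*$, each of $A$, $A_F$ and $J_r/r$ tends to $A_*$, and*
$$
\mathrm{NLL}-S_0\ \longrightarrow\ \psi(\delta)+\big(\sqrt{H_*-\delta}-\sqrt{A_*}\big)^2
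$$
*for both the SDE and the ODE. If $\delta=0$, then also $p_1/\pi\to1$ uniformly.*

The construction is in Appendix C. It has three consequences.

1. Take the minimizing $\delta$. Then every lower semicontinuous function of $(H,A)$ that bounds $K$ from below is at most $\Phi_d$ on $0\le A\le H$. Thus (3) is optimal in each dimension.
2. Take $\delta=\frac d2\log r$ and $H_*=\delta+r^2A_*$. Then (5) becomes an equality in the limit, for every $r$ and $A_*$.
3. Take $\delta=0$. Even with asymptotically matched priors, (3) is optimal up to the factor $1+d/H$, by (4). Moreover, (1) fails throughout the range $H/9<A<H$, where $(\sqrt H-\sqrt A)^2<\Delta/2$.

### 3.3 Choice of Sampler and Ensemble

When $H\gg d$, Theorem 1 says that a network with $A\ll H$ loses almost all $H$ nats. Among the six pairs formed from $\{\mathrm{SDE},\mathrm{ODE}\}$ and $\{F,Q,P\}$, only $(\mathrm{SDE},P)$ has any such property.

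**Theorem 4.** *Fix $d\ge1$ and $\varepsilon>0$. For each of the other five pairs there are driftless models with Gaussian data, a matched prior and arbitrarily large $H$, such that*
$$
\mathbb E\Sigma\le\varepsilon H\qquad\text{and}\qquad \mathrm{NLL}-S_0\le\varepsilon H .
$$
*For $(\mathrm{SDE},F)$, the network can be taken $\kappa/v(t)$-Lipschitz for any given $\kappa>1/2$.*

*For $(\mathrm{ODE},F)$ more is true. For $f=0$ and any data, every smooth compactly supported network can be replaced by one with the same output density and with $A_F<\varepsilon$.*

The threshold $1/2$ in Theorem 2(b) is therefore sharp. The last statement shows that (1) cannot be repaired for general networks by adjusting constants. It follows from a theorem of Michor and Mumford [15]. The proofs are in Appendix D.

### 3.4 Connection to Maxwell's Demon and Entropy Rates

The network can be viewed as a demon that lowers the entropy of the noise [3, 11]. For the variance preserving process, its cost is naturally measured by the intrinsic entropy production rate $\dot S^i_\theta=\mathbb E_P|f-Ds_\theta|^2/D$. The dimension then drops out.

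**Corollary 5.** *If $f=-Dx$ and $\pi=\mathcal N(0,I)$, then*
$$
\sqrt{\mathrm{NLL}-S_0}+\Big(\int_0^1\dot S^i_\theta\,dt\Big)^{1/2}\ \ge\ \sqrt{\mathrm{KL}(p_0\|\pi)} .
$$
*The right side equals $\sqrt{S_1-S_0}$ when $\mathbb E|x_0|^2=d$.*

At $\mathrm{NLL}=S_0$ this is the classical energy–entropy inequality [9, 10]. The corollary limits how much an inaccurate demon can save.

One can also vary the noise in the sampler. For $\eta>0$, replace the drift in (2) by $-f+(1+\eta)Ds_\theta$ and the noise by $\sqrt\eta\,g$, and define $P$ from this sampler. The reverse SDE is $\eta=1$, and the ODE is the limit $\eta\to0$.

**Corollary 6.** *This sampler satisfies*
$$
\mathrm{NLL}-S_0\ge\Phi_d\Big(H,\frac{(1+\eta)^2}{4\eta}A\Big),
$$
*and the bound is optimal wherever it is positive.*

## 4 Numerical Results

We evaluate the bounds on an exactly solvable model, so no training or simulation is involved. Take $f=0$, standard Gaussian data, the matched prior $\mathcal N(0,e^4I)$, and the linear network $s_\theta=c\,\nabla\log p_t$. Then $H=2d$ and $A_F=2c^2d$. Appendix E gives the formulas behind the table, whose entries are in nats per dimension.

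| $c$ | Proposed floor $(H-A_F)/2$ | $K$, ODE | $K$, SDE | $A$ | Lower bound in (4) |
|---|---|---|---|---|---|
| $0$ | 1.00 | 1.51 | 1.85 | 0 | 1.33 |
| $1/2$ | 0.75 | 0.57 | 0.40 | 0.67 | 0.29 |
| $3/4$ | 0.44 | 0.18 | 0.08 | 1.41 | 0.04 |
| $1$ | 0 | 0 | 0 | 2 | 0 |

At $c=3/4$ the ODE has $K=d/(2e)$, while (1), with the conventions of [11], asserts $K\ge7d/16$. The violation persists for all $c$ slightly below $1$, because $K$ is of second order in $1-c$ and the proposed floor is of first order. At $c=0$, where every ensemble gives the same rate, our bound is the larger one.

## 5 Conclusion

A deficit in the entropy rate does force a loss of likelihood, and $\Phi_d$ is the exact worst-case relation between them.

**Thermodynamic Computing.** Theorem 1 holds for any noise schedule and any measurable force of linear growth. It therefore applies to an ideal overdamped Langevin device, however its control was designed.

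**Performance Analysis.** The mean of $|s_\theta|^2$ on noised data cannot by itself certify a loss proportional to $H$. Theorem 2 gives three kinds of additional information that suffice.

**Open Questions.** We have not settled the borderline case $\kappa=1/2$, the best dependence on $\kappa$ in Theorem 2(b), or the optimal bound for one fixed schedule with an exactly matched prior.

## References

[1] J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan, S. Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. ICML, 2015.

[2] Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[3] A. Premkumar. Neural entropy. arXiv:2409.03817.

[4] K. Ikeda, T. Uda, D. Okanohara, S. Ito. Speed-accuracy relations for diffusion models. Phys. Rev. X, 2025.

[5] X. Ding, H. T. Quan, Y. Tu. Stochastic thermodynamics of score matching in diffusion models. arXiv:2606.17252.

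[6] Y. Song, C. Durkan, I. Murray, S. Ermon. Maximum likelihood training of score-based diffusion models. arXiv:2101.09258.

[7] C.-W. Huang, J. H. Lim, A. Courville. A variational perspective on diffusion-based generative models and score matching. NeurIPS, 2021.

[8] N. B. Khelifa, R. E. Turner, R. Venkataramanan. Diffusion models observe only gradients. arXiv:2606.06179.

[9] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.

[10] J. Lehec. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist. 49, 2013.

[11] N. X. Kodama, M. Hinczewski. Thermodynamic performance limits for score-based diffusion models. arXiv:2510.06174.

[12] C. Lu, K. Zheng, F. Bao, J. Chen, C. Li, J. Zhu. Maximum likelihood training for score-based diffusion ODEs by high-order denoising score matching. arXiv:2206.08265.

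[13] H. Wu, Z. Zhang. A unified Kullback–Leibler divergence analysis of generative diffusion models via entropy production rate. arXiv:2608.02406.

[14] U. Seifert. Stochastic thermodynamics, fluctuation theorems and molecular machines. Rep. Prog. Phys. 75, 2012.

[15] P. W. Michor, D. Mumford. Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms. Documenta Math. 10, 217–245, 2005.

[16] I. Karatzas, S. Shreve. *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[17] D. Feyel, A. S. Üstünel. Monge–Kantorovitch measure transportation and Monge–Ampère equation on Wiener space. Probab. Theory Related Fields 128, 2004.

[18] U. Haussmann, É. Pardoux. Time reversal of diffusions. Ann. Probab. 14, 1986.

## Appendix A. Entropy Balance for the Conditioned Sampler

### A.1 Standard facts

**Entropy inequality.** If $\mathrm{KL}(P\|Q)<\infty$ and $\mathbb E_Qe^Z<\infty$, then $Z_+$ is $P$-integrable and
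$$
\mathbb E_PZ\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Z. \tag{6}
$$
This is the Donsker–Varadhan inequality, valid for any two probability measures.

**Girsanov's theorem.** Under linear growth, (2) has a unique weak solution, and its law is equivalent to that of $y_0+\int g\,dw$ [16, §§3.5, 5.3]. In particular $p_\theta>0$ almost everywhere. Let $R$ be the law of (2) with $s_\theta=0$. Then
$$
\log\frac{dQ}{dR}=M+\Sigma,\qquad M=\int_0^1g\,s_\theta\cdot dw_\tau,\qquad\langle M\rangle=2\Sigma, \tag{7}
$$
where $w$ is the Brownian motion driving (2) under $Q$.

**Duality.** The density of the uncontrolled sampler solves
$$
\partial_\tau\rho=f\cdot\nabla\rho+D\nabla^2\rho+(\nabla\!\cdot f)\rho .
$$
By the Feynman–Kac formula, as in [7], for $t<t'$ we have
$$
\rho_t(x)=\mathbb E\Big[\rho_{t'}(x_{t'})\exp\Big(\int_t^{t'}\nabla\!\cdot f\Big)\,\Big|\,x_t=x\Big],
$$
with the expectation over the forward process. This holds for every density $\rho_{t'}$, so it identifies the transition kernels of $R$. Multiplying the kernels along a partition of $[0,1]$ shows that $R$ has density $\pi(x_1)e^\Lambda$ with respect to the forward process started from Lebesgue measure. Hence, on $\{p_0(x_0)>0\}$,
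$$
\log\frac{dR}{dF}=\log\pi(x_1)-\log p_0(x_0)+\Lambda. \tag{8}
$$

### A.2 The balance inequality

The lower bounds are trivial if $K=\infty$, so assume $K<\infty$. Let $\mu$ be the law of $x_1$ under $P$, with entropy $S(\mu)$, and set
$$
K_0=\mathrm{KL}(\mu\|\pi),\qquad k=K-K_0,\qquad\delta=S_1-S(\mu),\qquad\Gamma=\mathrm{KL}(P\|F).
$$

**Lemma 7.** *These quantities and $A$ are finite, $k\ge0$, and*
$$
K_0\ge\psi(\delta),\qquad H-\delta+\Gamma\le(\sqrt k+\sqrt A)^2. \tag{9}
$$

*Proof.* **Step 1: finiteness.** The density $dP/dQ$ depends only on $x_0$, so $\mathrm{KL}(P\|Q)=K$. Data processing gives $K_0\le K$.

By Grönwall's inequality, $\sup_t|x_t|$ has Gaussian tails under $Q$. Then (6) gives $\mathbb E_P\sup_t|x_t|^2<\infty$. Hence $A$ is finite, and so is
$$
\mathbb E_P\log\pi(x_1)=-K_0-S_1+\delta. \tag{10}
$$

**Step 2: the prior.** Put $m=\mathbb E_\mu|x|^2/(d\sigma_1^2)$. Equation (10) reads $K_0=\delta+\frac d2(m-1)$. Gaussians maximize entropy at a given second moment, so $S(\mu)\le S_1+\frac d2\log m$. Thus $m\ge e^{-2\delta/d}$ and $K_0\ge\psi(\delta)$.

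**Step 3: the martingale.** For $u\in\mathbb R$ let
$$
Z=uM-u^2\Sigma+\log\frac{d\mu}{d\pi}(x_1).
$$
The sampler starts at $x_1$, and $e^{uM-u^2\Sigma}$ is the final value of a positive local martingale started at $1$. Therefore $\mathbb E_Qe^Z\le1$.

Applying (6) with $u=\pm1$ shows that $M$ is $P$-integrable. For general $u$ it gives $u\,\mathbb E_PM\le k+u^2A$. Optimizing over $u>0$,
$$
\mathbb E_PM\le2\sqrt{kA}. \tag{11}
$$

**Step 4: the balance.** Write $\frac{dP}{dF}=\frac{dP}{dQ}\frac{dQ}{dR}\frac{dR}{dF}$ and average the logarithm under $P$. By (7), (8) and (10),
$$
\Gamma=K+(\mathbb E_PM+A)+(-K_0-S_1+\delta)+S_0+\mathbb E_P\Lambda .
$$
That is, $H-\delta+\Gamma=k+\mathbb E_PM+A$. Now apply (11). ∎

## Appendix B. Lower Bounds for Negative Log-Likelihood

### B.1 Proof of Theorem 1

Since $\Gamma\ge0$, Lemma 7 gives
$$
K=K_0+k\ge\psi(\delta)+\big(\sqrt{(H-\delta)_+}-\sqrt A\big)_+^2 .
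$$
We have $\psi\ge0=\psi(0)$ on $\mathbb R$, so replacing a negative $\delta$ by $0$ does not increase the right side. This proves (3).

The upper bound in (4) is the choice $\delta=0$. For the lower bound, note that $\psi$ increases on $[0,\infty)$, so the minimum is attained in $[0,\Delta]$.

For $z\ge0$ we have $z-1+e^{-z}\ge z^2/(z+2)$. Indeed, this is equivalent to $z-2+(z+2)e^{-z}\ge0$, and that function vanishes at $0$ and has derivative $1-(1+z)e^{-z}\ge0$. Taking $z=2\delta/d$ gives $\psi(\delta)\ge\delta^2/(d+\delta)$.

By Cauchy–Schwarz, for $0\le\delta<\Delta$ the expression being minimized is at least
$$
\frac{\delta^2}{d+\delta}+\frac{(\Delta-\delta)^2}{(\sqrt{H-\delta}+\sqrt A)^2}\ \ge\ \frac{\Delta^2}{d+H+A+2\sqrt{A(H-\delta)}} .
$$
The last denominator is at most $d+(\sqrt H+\sqrt A)^2$. The endpoint $\delta=\Delta$ follows by continuity. ∎

### B.2 Proof of Theorem 2

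**(a)** Let $\vartheta=1-1/r$. Since $(\sqrt k+\sqrt A)^2\le k/\vartheta+rA$, Lemma 7 gives
$$
K\ge\psi(\delta)-\vartheta\delta+\vartheta\big(S_1-S_0-\mathbb E_P[\Lambda+r\Sigma]+\Gamma\big).
$$
The measures $P$ and $F$ have the same marginal at $t=0$. Applying (6) conditionally on $x_0$ therefore gives $\mathbb E_P[\Lambda+r\Sigma]\le\Gamma+J_r$. Finally, the convex function $\psi(\delta)-\vartheta\delta$ is minimized at $\delta=\frac d2\log r$, where it equals $-\frac d{2r}(r-1-\log r)$.

**(b)** Let $m(t)=\exp\int_0^tb$. The substitution
$$
\tilde x=x/m,\qquad \tilde g=g/m,\qquad \tilde s(\tilde x,t)=m\,s_\theta(m\tilde x,t)
$$
removes the drift. It preserves $K$, $H$, $A_F$ and the Lipschitz hypothesis. So assume $f=0$ and use $v=v(t)$ as the clock. Given $x_0$, the measure $F$ is then Wiener measure, and $\Sigma=\frac12\int|s_\theta|^2dv$.

Let $\Gamma(x_0)$ be the relative entropy of $P(\cdot|x_0)$ with respect to $F(\cdot|x_0)$; its mean is $\Gamma$. Talagrand's inequality on Wiener space [17] provides a coupling $(X,X')$ of these two conditional laws such that $h=X-X'$ is absolutely continuous, $h(0)=0$, and
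$$
\mathbb E\int|h'(v)|^2dv\le2\Gamma(x_0).
$$
By the Lipschitz hypothesis and Hardy's inequality,
$$
\big|\sqrt{\Sigma(X)}-\sqrt{\Sigma(X')}\big|^2\le\frac{\kappa^2}{2}\int\frac{|h|^2}{v^2}\,dv\le2\kappa^2\int|h'|^2dv .
$$
Minkowski's inequality, first over the coupling and then over $x_0$, yields
$$
\sqrt A\le\sqrt{A_F}+2\kappa\sqrt\Gamma .
$$
If $H>\delta$, then Cauchy–Schwarz and (9) give
$$
\sqrt{\gamma(H-\delta)}+2\kappa\sqrt\Gamma\le\sqrt{H-\delta+\Gamma}\le\sqrt k+\sqrt{A_F}+2\kappa\sqrt\Gamma .
$$
In all cases, therefore, $k\ge\gamma\big(\sqrt{(H-\delta)_+}-\sqrt{A_F/\gamma}\big)_+^2$. Add $K_0\ge\gamma\psi(\delta)$ and conclude as in B.1.

**(c)** Let $F^q$ be the forward process started from $q_0$. By time reversal [18], the SDE (2) started from $q_1$ has law $F^q$. Hence $dQ/dF^q=(\pi/q_1)(x_1)$, and
$$
\frac{p_\theta}{q_0}(x_0)=\mathbb E_{F^q}\Big[\frac\pi{q_1}(x_1)\,\Big|\,x_0\Big],\qquad
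\frac{dP}{dF}=\frac{q_0}{p_\theta}(x_0)\,\frac\pi{q_1}(x_1).
$$
The ODE flow $\varphi$ carries $q_0$ to $q_1$, so the ODE has output density $q_0\cdot(\pi/q_1)\circ\varphi$. It follows that
$$
|K-\mathrm{KL}(p_0\|q_0)|\le\zeta\ \text{ for both samplers},\qquad e^{-2\zeta}A_F\le A\le e^{2\zeta}A_F. \tag{12}
$$
Combine this with Theorem 1. ∎

### B.3 Proofs of the corollaries

For Corollary 5, let $R'$ be the law of (2) with the network $\nabla\log\pi=-x$. This is a stationary Ornstein–Uhlenbeck process with marginal $\pi$.

Equations (7) and (11) hold with $R'$ in place of $R$ and $s_\theta+x$ in place of $s_\theta$. The corresponding mean energy is $A'=\int\dot S^i_\theta\,dt$. By data processing,
$$
\mathrm{KL}(p_0\|\pi)\le\mathrm{KL}(P\|R')\le K+2\sqrt{KA'}+A'.
$$

For Corollary 6, the modified sampler is exactly (2) with schedule $\sqrt\eta\,g$ and network $\frac{1+\eta}{2\eta}s_\theta$. This substitution multiplies $\Sigma$ by $(1+\eta)^2/(4\eta)$ and leaves $P$, $H$ and $K$ unchanged. It is invertible, so both the bound and its optimality transfer. ∎

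## Appendix C. Extremal Models

We start from Gaussians and add many weak ripples at widely separated frequencies, as in a Riesz product. The model reproduces a fixed fraction $c$ of each ripple.

### C.1 The family

Let $f=0$ and $g^2=\epsilon<1/(8r)$, and use the clock $v=\epsilon t$. Write $G_a$ for the density of $\mathcal N(0,aI)$ and $x^1$ for the first coordinate. For $0<a\le1$ and strictly positive trigonometric polynomials $\phi$ and $\chi$, take
$$
p_0\propto G_a(x)\phi(x^1),\qquad q_0\propto G_1(x)\chi(x^1),\qquad s_\theta=\nabla\log(q_0*G_v),\qquad\pi=G_{1+\epsilon}.
$$
Let $T_u$ be the heat semigroup, $T_ue^{i\omega\xi}=e^{-\omega^2u/2}e^{i\omega\xi}$. Gaussian conditioning gives
$$
(q_0*G_v)(x)=\frac{G_{1+v}(x)\,(T_{\lambda v}\chi)(\lambda x^1)}{\int G_1\chi},\qquad\lambda=\frac1{1+v}\in[\tfrac12,1]. \tag{13}
$$
So the network is smooth and Lipschitz, and $|s_\theta|\le|x|+C_\chi$.

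With $X=\sup_v|x_v|$, we have $\Sigma\le\epsilon X^2+C_\chi$. The choice of $\epsilon$ ensures that $\mathbb E_Fe^{2r\epsilon X^2}<\infty$. Put
$$
\zeta=\sup_x\Big|\log\frac{q_0*G_\epsilon}{\pi}\Big|.
$$

### C.2 Adding one ripple

**Lemma 8.** *Let $0\le c\le1$ and $0<\alpha\le1/4$. Multiply $\phi(\xi)$ by $1+\alpha\cos N\xi$ and $\chi(\xi)$ by $1+c\alpha\cos N\xi$. As the integer $N$ tends to infinity, $\zeta$ changes by $o(1)$. Up to errors $O(\alpha^3)+o(1)$:*

1. *$S_0$ decreases by $\alpha^2/4$;*
2. *$\mathrm{KL}(p_0\|q_0)$ increases by $(1-c)^2\alpha^2/4$;*
3. *$\mathbb E_F\Sigma$ and $r^{-1}\log\mathbb E_Fe^{r\Sigma}$ each increase by $c^2\alpha^2/4$.*

*The constants in $O(\cdot)$ depend only on $r$.*

*Proof.* Primes denote the modified objects. The notation $O_\chi(\cdot)$ allows constants that depend on $\chi$.

**Entropies.** If $W$ is integrable and $h$ is continuous and periodic with mean $\langle h\rangle$, the Riemann–Lebesgue lemma gives $\int W(x)h(Nx^1)\,dx\to\langle h\rangle\int W$. In particular, both normalizing constants change by factors $1+o(1)$. Claims 1 and 2 now follow from the expansion
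$$
\Big\langle(1+\alpha\cos)\log\frac{1+\alpha\cos}{1+c\alpha\cos}\Big\rangle=\frac{(1-c)^2\alpha^2}{4}+O(\alpha^3),
$$
used with $c=0$ for claim 1.

**The new network.** Write $\chi=\sum_{|\omega|\le\Omega}\hat\chi_\omega e^{i\omega\xi}$. Then
$$
T_u(\chi\cos N\cdot)-e^{-N^2u/2}\cos(N\xi)\,T_u\chi
=\operatorname{Re}\sum_\omega\hat\chi_\omega e^{i(N+\omega)\xi}e^{-(N^2+\omega^2)u/2}\big(e^{-N\omega u}-1\big).
$$
For $N\ge4\Omega$, each term has modulus at most $|\hat\chi_\omega|N\Omega u\,e^{-N^2u/4}$, and differentiating in $\xi$ costs a factor of at most $2N$. Also, $T_u\chi$ is bounded below by $\min\chi>0$ and has a bounded derivative. Therefore
$$
T_u\chi'=T_u\chi\cdot\big(1+c\alpha e^{-N^2u/2}\cos N\xi+\rho_N\big),\qquad
N|\rho_N|+|\partial_\xi\rho_N|=O_\chi(e^{-N^2u/8}).
$$
Together with (13) at $v=\epsilon$, this proves the claim about $\zeta$.

Take $N$ large enough that $|\rho_N|\le\alpha$. Then $s_\theta'-s_\theta$ points along the first axis and equals
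$$
-(1+O(\alpha))\,c\alpha\lambda Ne^{-N^2\lambda v/2}\sin(N\lambda x^1)+O_\chi(e^{-N^2v/16}).
$$
Expand the square in $\Sigma'=\frac12\int|s'_\theta|^2dv$. Along every path,
$$
\Sigma'=\Sigma+(1+O(\alpha))\frac{c^2\alpha^2}{2}I_N+O_\chi\Big(\frac{1+X}{N}\Big), \tag{14}
$$
where
$$
I_N=\int_0^\epsilon\lambda^2N^2e^{-N^2\lambda v}\sin^2(N\lambda x^1_v)\,dv\in[0,2].
$$

**Averaging.** We claim that $\mathbb E_F[WI_N]\to\frac12\mathbb E_FW$ for every $F$-integrable $W$.

Substitute $v=u/N^2$, so that the integrand of $I_N$ is dominated by $e^{-u/2}$. For fixed $u$ we have $\lambda\to1$. Write $x_v=x_0+B_v$, with $B$ a Brownian motion independent of $x_0$. Then
$$
\big|\mathbb E_F[W\cos(2N\lambda x_v^1)]\big|\le\mathbb E\,\Big|\mathbb E\big[We^{2iN\lambda x_0^1}\,\big|\,B\big]\Big|\longrightarrow0,
$$
by the Riemann–Lebesgue lemma in $x_0$ and dominated convergence. Since $\sin^2z=\frac12(1-\cos2z)$, the claim follows.

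Finally, $dF'/dF=(1+o(1))(1+\alpha\cos Nx_0^1)$, and $\mathbb E_F[W\cos Nx_0^1]\to0$ for every integrable $W$. Use (14), and apply the claim with $W=1$ and $W=e^{r\Sigma}$. This gives
$$
\mathbb E_{F'}\Sigma'=\mathbb E_F\Sigma+\frac{c^2\alpha^2}4+O(\alpha^3)+o(1),
$$
$$
\mathbb E_{F'}e^{r\Sigma'}=\Big(1+\frac{rc^2\alpha^2}4+O(\alpha^3)\Big)\mathbb E_Fe^{r\Sigma}+o(1).
$$
The last term of (14) disappears by dominated convergence, because $\mathbb E_Fe^{2r\epsilon X^2}<\infty$. This proves claim 3. ∎

### C.3 Proof of Theorem 3

Take $a=e^{-2\delta/d}$ and start from $\phi=\chi=1$, for which $\zeta=0$. At this stage
$$
H=\delta+\tfrac d2\log(1+\epsilon),\qquad \mathrm{KL}(p_0\|q_0)=\tfrac d2(a-1-\log a)=\psi(\delta),\qquad \Sigma\le\tfrac12\epsilon X^2 .
$$
In particular, $\mathbb E_F\Sigma$ and $\log\mathbb E_Fe^{r\Sigma}$ tend to $0$ with $\epsilon$.

Let $h=H_*-\delta$. If $h=0$, it suffices to let $\epsilon\to0$. Otherwise, for large $n$ set
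$$
\epsilon=1/n,\qquad \alpha=2\sqrt{h/n},\qquad c=\sqrt{A_*/h}\le1 .
$$
Apply Lemma 8 $n$ times, choosing each frequency so large that the $o(1)$ errors of that step are below $n^{-2}$. The total error is $O(n\alpha^3)+O(1/n)=O(n^{-1/2})$. Hence, as $n\to\infty$,
$$
H\to H_*,\qquad\zeta\to0,\qquad\mathrm{KL}(p_0\|q_0)\to\psi(\delta)+(\sqrt h-\sqrt{A_*})^2 .
$$
Both $A_F$ and $r^{-1}\log\mathbb E_Fe^{r\Sigma}$ tend to $c^2h=A_*$, and $J_r/r$ lies between them by Jensen's inequality. The limits of $A$ and of both likelihoods follow from (12).

If $\delta=0$, then $a=1$, and the argument for $\zeta$ applies equally to $p_0$. So the frequencies can be chosen to give $p_1/\pi\to1$ uniformly as well. ∎

## Appendix D. Other Samplers and Ensembles

We prove Theorem 4. Take $f=0$, $g=1$, $p_0=G_{\sigma^2}$ and $\pi=G_{1+\sigma^2}$. Then $H=dL/2$ with $L=\log(1+\sigma^{-2})$, so $H\to\infty$ as $\sigma\to0$.

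### D.1 The SDE with ensemble $F$

Fix $\kappa>1/2$ and $m>0$. Let $\beta(z)=\operatorname{sign}(z)(|z|-m)_+$, acting on each coordinate, and define
$$
s_\theta(x,t)=-\frac{\kappa}{\sqrt{\sigma^2+t}}\;\beta\Big(\frac{x}{\sqrt{\sigma^2+t}}\Big).
$$
This network is $\kappa/t$-Lipschitz. It has $A_F=\kappa^2H\,\mathbb E\beta(Z)^2$, with $Z$ a standard normal scalar. Choose $m$ so that $A_F\le\varepsilon H$.

Change variables to $z=x/\sqrt{\sigma^2+t}$ and $\ell=\log\frac{1+\sigma^2}{\sigma^2+t}$. The coordinates of the sampler become independent copies of
$$
dz=b(z)\,d\ell+dB_\ell,\qquad b(z)=\frac z2-\kappa\beta(z),\qquad z_0\sim\mathcal N(0,1),
$$
and $K=d\cdot\mathrm{KL}(\mathcal N(0,1)\|\operatorname{law}z_L)$. Since $zb(z)\le\kappa m|z|-(\kappa-\frac12)z^2$, Itô's formula gives $\sup_\ell\mathbb Ez_\ell^2<\infty$.

Let $k_z$ be the law of this diffusion one unit of time after it starts at $z$. The process $\xi_\ell=(1-\ell)z+B_\ell$ also starts at $z$, and $\xi_1\sim\mathcal N(0,1)$. Girsanov's theorem and data processing give
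$$
\mathrm{KL}(\mathcal N(0,1)\|k_z)\le\frac12\,\mathbb E\int_0^1|z+b(\xi_\ell)|^2d\ell\le C(1+z^2).
$$
For $L\ge1$, convexity of relative entropy yields $K\le Cd\,(1+\mathbb Ez_{L-1}^2)$. This stays bounded as $\sigma\to0$.

### D.2 The SDE with ensemble $Q$

For $H>1$, let
$$
\rho_t=H^{-1}p_t+(1-H^{-1})\,G_{2+\sigma^2-t},\qquad s_\theta=\frac{\nabla p_t}{H\rho_t}.
$$
The network is smooth, and $|s_\theta|\le|\nabla\log p_t|$. We have $\rho_1=\pi$ and
$$
-\partial_t\rho=-\nabla\!\cdot(s_\theta\rho)+\tfrac12\nabla^2\rho .
$$
By uniqueness for this Fokker–Planck equation, the $\rho_t$ are the marginals of the sampler. Since $\rho_t\ge p_t/H$,
$$
K\le\log H,\qquad\mathbb E_Q\Sigma\le\frac1{2H}\int_0^1\!\!\int\frac{|\nabla p_t|^2}{p_t}\,dx\,dt=1 .
$$

### D.3 The ODE with ensemble $P$ or $Q$

Let $m(t)=(1-t)\sigma+t\sqrt{1+\sigma^2}$ and $s_\theta=-2(\dot m/m)x$. The ODE has marginals $G_{m(t)^2}$. Hence $K=0$, $P=Q$, and $\mathbb E\Sigma=2d\,\dot m^2\le2d$.

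### D.4 The ODE with ensemble $F$

We use the following theorem of Michor and Mumford [15]. Let $\varphi$ be the time-one flow of a smooth, compactly supported, time-dependent vector field on $\mathbb R^d$. Then the infimum of $\int_0^1\|u_t\|_{L^2(dx)}\,dt$, over all such fields $u$ with time-one flow $\varphi$, is zero.

Consider any data and schedule, and let $\varphi$ be the ODE flow of a smooth compactly supported network. Choose $u$ with the same time-one flow and with $\int\|u_t\|_{L^2}\,dt\le\epsilon$.

Reparametrize time proportionally to $\int(\|u_t\|_{L^2}^2+\epsilon^2)^{1/2}dt$, so that $\|u_t\|_{L^2}\le2\epsilon$ for all $t$. A further fixed smooth time change makes $u_t$ vanish for $t\le1/2$, with $\|u_t\|_{L^2}\le C\epsilon$.

The network $-u/D$ has the same time-one flow as the original, and hence the same output density. For $t\ge1/2$, Gaussian smoothing bounds $p_t$ by a constant that depends only on $d$ and $g$. Therefore $A_F\le C'\epsilon^2$, which proves the last statement of Theorem 4.

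For the Gaussian data above, multiply the exact score by a smooth cutoff at radius $n$. These networks vanish at the origin, and their Lipschitz constants are bounded in $n$. Their output densities therefore satisfy $|\log p_\theta(x)|\le C(1+|x|^2)$ uniformly in $n$, and they converge pointwise to $p_0$. By dominated convergence, $K\to0$. Applying the replacement above makes $K$ and $A_F$ simultaneously as small as desired. ∎

## Appendix E. Standard Gaussian Data

Let $f=0$, $p_0=G_1$, $v(t)=\int_0^tg^2$, $L=\log(1+v(1))$ and $\pi=G_{e^L}$. Take $s_\theta=-cx/(1+v)$. Then $H=dL/2$ and $A_F=c^2H$.

**ODE.** The flow is $x_1=e^{cL/2}x_0$. With $u=(1-c)L$, the output density is $G_{e^u}$, so
$$
K=\frac d2\big(e^{-u}-1+u\big).
$$

**SDE.** In the variables $z=x/\sqrt{1+v}$ and $\ell=L-\log(1+v)$, each coordinate solves $dz=(\frac12-c)z\,d\ell+dB_\ell$. Its variance satisfies $V'=(1-2c)V+1$ with $V_0=1$, and
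$$
K=\frac d2\Big(\frac1{V_L}-1+\log V_L\Big).
$$
Under $Q$, the covariance of $z_\ell$ and $z_L$ is $V_\ell\,e^{(1/2-c)(L-\ell)}$. Conditioning on $z_L$ and giving it unit variance yields
$$
A=\frac{dc^2}{2}\int_0^L\Big[V_\ell-\frac{V_L-1}{V_L^2}\,V_\ell^2\,e^{(1-2c)(L-\ell)}\Big]d\ell .
$$
Setting $L=4$ gives the table in Section 4.
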